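# The Optimal Approximation Ratio for Partition-Constrained Weakly Submodular Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone weakly submodular function under a partition constraint. For $(\gamma,\beta)$-weakly submodular objectives, the Multinoulli-SCG algorithm of Zhang et al. attains the ratio $\gamma^2(1-e^{-\phi})/\phi$, where $\phi=\beta(1-\gamma)+\gamma^2$. Fu et al. recently improved this ratio, but a gap to the known hardness bound $1-e^{-\gamma}$ remained. We prove that, for **every** $\gamma\in(0,1)$, the optimal ratio for $\gamma$-weakly submodular objectives in the value-oracle model is exactly

$$1-e^{-\gamma\tau_\gamma},\qquad\text{where }\ \tau_\gamma\big(1-(1-\gamma)e^{-\tau_\gamma}\big)=\gamma .$$

The same ratio is optimal for $(\gamma,\beta)$-weakly submodular objectives whenever $\beta\ge2/\gamma$. A parameter-free algorithm comes within $\epsilon$ of it with an expected $O(nr^2\log^2 n/\epsilon^2)$ function evaluations, where $n$ is the size of the ground set and $r$ is the rank. Exceeding it by a constant requires $2^{\Omega(n)}$ evaluations. For all $\gamma<1<\beta$, our algorithm strictly improves the ratios of Zhang et al. and Fu et al., and we show that the optimal ratio is within a factor of two of $\max\{\gamma/\beta,\gamma^{3/2}\}$. The algorithm also extends to the online setting with $O(\sqrt{rT\log n})$ regret.

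## I. Introduction

Feature selection, experimental design and data summarization all ask for a small subset of high utility. When the items belong to groups with separate budgets, the feasible subsets form a partition constraint. The utilities in these tasks are often only weakly submodular. Their distance from submodularity is measured by a lower ratio $\gamma$ [2] and, when available, an upper ratio $\beta$ [3].

Zhang et al. [1] introduced the Multinoulli Extension for this problem. Their main theorem gives a parameter-free algorithm with two guarantees:

- the ratio $1-e^{-\alpha}$ for $\alpha$-weakly DR-submodular objectives;
- the ratio $\gamma^2(1-e^{-\phi})/\phi$ for $(\gamma,\beta)$-weakly submodular objectives.

The first is optimal by [6]. The second was improved by Fu et al. [5], even for general matroids, to

$$R_{\gamma,\beta}=1-\Big(\frac{\zeta}{2-\zeta}\Big)^{\frac{\gamma\zeta}{2(1-\zeta)}},\qquad \zeta=\max\{\gamma,2-\beta\}.$$

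The hardness bound available for comparison is $1-e^{-\gamma}$ [6]. It already holds for a cardinality constraint, so it does not measure the cost of having many groups. This leaves two questions.

> **Q1:** What is the exact optimal ratio for $\gamma$-weakly submodular maximization under partition constraints?

> **Q2:** How much does a bound on the upper ratio $\beta$ help?

We answer **Q1** for every $\gamma$. We answer **Q2** exactly for $\beta\ge2/\gamma$, and up to an absolute constant for all $\beta>1$. Table I compares the guarantees.

**Table I. Guarantees for $(\gamma,\beta)$-weakly submodular objectives under partition constraints.** Error terms $\epsilon$ are omitted. The numbers evaluate the formulas at $\beta=1/\gamma$. The last three rows have the same values for every $\beta\ge1/\gamma$.

| Result | Ratio | $\gamma=0.1$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|---|
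| Distorted local search [3], Multinoulli-SCG [1] | $\gamma^2(1-e^{-\phi})/\phi$ | .001 | .034 | .143 | .321 | .529 |
| Residual Random Greedy [3], [4] | $\gamma/(\gamma+\beta)$ | .010 | .083 | .200 | .329 | .448 |
| Poisson exchange [5] | $R_{\gamma,\beta}$ | .016 | .106 | .240 | .397 | .556 |
| **This paper** (optimal for $\beta\ge2/\gamma$) | $1-e^{-\gamma\tau_{\gamma,\beta}}$ | **.030** | **.143** | **.285** | **.432** | **.570** |
| Earlier hardness [6] | $1-e^{-\gamma}$ | .095 | .259 | .393 | .503 | .593 |

**Our Contributions.**

1. We compare the Multinoulli Extension with a relaxation in which each unit of budget makes a Poisson number of draws. The relaxation can be rounded without loss up to an explicit intensity $\tau_{\gamma,\beta}$ (Theorem 1).
2. We obtain the ratio $1-e^{-\gamma\tau_{\gamma,\beta}}$ both offline and online (Theorems 3 and 4).
3. Our main technical contribution is a matching hardness result for every $\gamma\in(0,1)$ and $\beta\ge2/\gamma$ (Theorem 6). In particular, partition constraints are strictly harder than cardinality constraints for every $\gamma<1$.
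4. We determine the joint dependence on $\gamma$ and $\beta$ up to an absolute constant (Theorem 7).

## II. Related Work

**Weakly Submodular Maximization:** Under a cardinality constraint, the greedy algorithm attains $1-e^{-\gamma}$ [2], which is optimal [6]. Under matroid constraints, it has no constant guarantee [8], [9]. Chen et al. [4] obtained $(1+1/\gamma)^{-2}$ with Residual Random Greedy. Thiery and Ward [3, Theorem 4.1] proved that this algorithm returns expected value at least $\frac{\gamma}{\gamma+\beta}\mathrm{OPT}$ for every monotone $(\gamma,\beta)$-weakly submodular function and every matroid. We use their theorem in parts 2 and 3 of Theorem 7. The closest later work to [1] is [5], which adapts the Poisson exchange process of [7] and also treats the online problem.

**Continuous and Online Methods:** Our algorithm is a form of continuous greedy [10]. Poisson-type relaxations and constraint-dependent stopping times appear in [11], [12]. Assigning an online learner to each greedy step is the meta-action technique of [13], [14], also used in [1]. Our learners are standard multiplicative weights [15]. The two-element case of our rounding inequality has the same constant $\zeta$ as [5].

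**Oracle Lower Bounds:** We hide a random optimal solution behind a symmetric function, as in [6], [16], [17]. The slowly varying cutoff in Appendix C adapts Vondrák's smoothing idea [17]. The main new work is to construct a weakly submodular function that meets our algorithmic bound exactly.

## III. Notations and Preliminaries

**Notations:** We write $x_+=\max\{x,0\}$, $f(B|A)=f(A\cup B)-f(A)$ and $f(v|A)=f(\{v\}|A)$. The sets $A+v$ and $A-v$ are $A\cup\{v\}$ and $A\setminus\{v\}$.

**Subset Selection under Partition Constraints:** A ground set $\mathcal V$ of size $n\ge2$ is partitioned into $\mathcal V_1,\dots,\mathcal V_K$, with integer budgets $1\le B_k\le|\mathcal V_k|$ and rank $r=\sum_kB_k$. The problem is

$$\mathrm{OPT}=\max\{f(S):\ |S\cap\mathcal V_k|\le B_k\ \text{for all }k\}.\tag{1}$$

We regard part $k$ as owning $B_k$ *slots*. All objectives are monotone with $f(\emptyset)=0$. Subtracting $f(\emptyset)$ reduces the nonnegative case to this one.

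**Weak Submodularity:** For $\gamma\in(0,1]$ and $\beta\in[1,\infty]$, the function $f$ is $(\gamma,\beta)$-weakly submodular if, for all $A\subseteq B$,

$$\sum_{v\in B\setminus A}f(v|A)\ge\gamma\big(f(B)-f(A)\big),\tag{2}$$

$$\sum_{v\in B\setminus A}f(v|B-v)\le\beta\big(f(B)-f(A)\big).\tag{3}$$

For $\beta=\infty$, condition (3) is omitted and $f$ is called $\gamma$-weakly submodular.

**Optimal Ratio:** Let $\rho^*(\gamma,\beta)$ be the supremum of the ratios attained in expectation, on all such instances of (1), by randomized algorithms making polynomially many value queries. Infeasible sets may be queried. The function $\rho^*$ is nonincreasing in $\beta$.

**Multinoulli Extension [1]:** Let $\mathbf p=(\mathbf p_1,\dots,\mathbf p_K)$, where $\mathbf p_k$ is a probability distribution on $\mathcal V_k$. To *sample from* $\mathbf p$, each slot of part $k$ independently draws one element from $\mathbf p_k$. The resulting set is feasible, and its expected value is denoted by $F(\mathbf p)$.

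## IV. Poisson Relaxation

Adding an element to a multinoulli sample can displace another element. The following relaxation avoids this by allowing slots to overflow.

**Definition 1 (Poisson Relaxation).** Let $z\ge0$. Independently, each slot of part $k$ makes a $\mathrm{Poi}(z)$ number of independent draws from $\mathbf p_k$. We write $P(z,\mathbf p)$ for the expected value of the set of all drawn elements.

### A. Lossless Rounding

Define

$$\gamma_j=\max\Big\{\gamma,\ \prod_{i=1}^{j-1}\Big(1-\frac{\beta-1}{i}\Big)_+\Big\},\qquad \Lambda(z)=\sum_{j\ge1}\frac{e^{-z}z^j}{j!}\cdot\frac{j}{\gamma_j}=z\,\mathbb E\Big[\frac1{\gamma_{1+\mathrm{Poi}(z)}}\Big].\tag{4}$$

Here $1=\gamma_1\ge\gamma_2\ge\dots\ge\gamma$. Thus $\Lambda$ is continuous and strictly increasing, and $z\le\Lambda(z)\le z/\gamma$. Let $\tau_{\gamma,\beta}\in[\gamma,1]$ solve $\Lambda(z)=1$, and put

$$\rho_{\gamma,\beta}=1-e^{-\gamma\tau_{\gamma,\beta}}.$$

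If $\beta\ge2-\gamma$, then $\gamma_j=\gamma$ for all $j\ge2$. In this case $\tau_{\gamma,\beta}$ is the solution $\tau_\gamma$ of

$$\tau_\gamma-(1-\gamma)\tau_\gamma e^{-\tau_\gamma}=\gamma.\tag{5}$$

**Theorem 1 (Proof in Appendix A).** *If $f$ is $(\gamma,\beta)$-weakly submodular and $z\le\tau_{\gamma,\beta}$, then $F(\mathbf p)\ge P(z,\mathbf p)$ for every $\mathbf p$.*

**Remark 1.** In expectation, $j$ draws are worth at most $j/\gamma_j$ times as much as one draw. When $\Lambda(z)\le1$, the gain from filling empty slots pays for the loss from removing overflow.

### B. Comparison with Earlier Ratios

**Theorem 2 (Proof in Appendix A).** *For $\gamma\in(0,1)$ and $\beta\in(1,\infty]$:*

1. *$\rho_{\gamma,\beta}>1-e^{-\gamma^2}\ge\gamma^2(1-e^{-\phi})/\phi$.*
2. *$\rho_{\gamma,\beta}>R_{\gamma,\beta}$.*
3. *$\rho_{\gamma,\beta}>\gamma/(\gamma+\beta)$ whenever $\beta\ge1/\gamma$.*
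4. *$\rho_{\gamma,\beta}\ge\gamma^{3/2}/2$, and $\rho_{\gamma,\beta}\to1-e^{-\gamma}$ as $\beta\downarrow1$.*

## V. Continuous Greedy Algorithms for Subset Selection over Partition Constraints

### A. The Offline Algorithm

We use one learner for each part and each time $z\in[0,1]$. The core routine is stated for a sequence $f_1,\dots,f_T$, so that it also covers the online setting.

> **Algorithm 1 (Poisson-CG).** Input: a cap $c>0$ and a step size $\eta\in(0,1]$.
>
> Set $W_1(z,v)=1$ for all $z\in[0,1]$ and $v\in\mathcal V$. For $t=1,\dots,T$:
>
> 1. Let $\mathbf q_{t,k}(z)$ be the distribution on $\mathcal V_k$ proportional to $W_t(z,\cdot)$.
> 2. Define the priors $\mathbf p_{t,k}(z)=\frac1z\int_0^z\mathbf q_{t,k}(s)\,ds$ for $z\in(0,1]$.
> 3. Give each slot a fresh rate-one Poisson clock on $[0,1]$. When a clock of part $k$ rings at time $z$, draw an element from $\mathbf q_{t,k}(z)$. Let $R_t(z)$ be the set drawn by time $z$.
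> 4. Observe $f_t$. Set $h_t(z,v)=\min\{c,f_t(v|R_t(z))\}$ and $W_{t+1}(z,v)=W_t(z,v)\big(1+\eta h_t(z,v)/c\big)$.

**Remark 2.** The weights are step functions of $z$ whose breakpoints are earlier clock rings, so time need not be discretized. A round has $r$ rings in expectation and therefore uses $O(nr)$ expected queries.

**Lemma 1 (Proof in Appendix B).** *Let $f_1,\dots,f_T$ be a fixed sequence of $\gamma$-weakly submodular functions with Poisson relaxations $P_t$. Let $S$ be feasible, with $\gamma f_t(S)\le c$ for all $t$. For every $z\in(0,1]$,*

$$\sum_{t=1}^T\mathbb E\,P_t\big(z,\mathbf p_t(z)\big)\ge(1-e^{-\gamma z}-\eta)\sum_{t=1}^Tf_t(S)-\frac{cr\ln n}{\eta}.$$

> **Algorithm 2.** Input: $f$ and $\epsilon\in(0,1)$.
>
> 1. Set $\eta=\epsilon/4$, $T=\lceil r\ln n/\eta^2\rceil$ and $c_0=\max_vf(\{v\})$. If $c_0=0$, return $\emptyset$.
> 2. For each $i=0,\dots,\lceil\log_2r\rceil$, run Algorithm 1 with $c=2^ic_0$ and $f_t\equiv f$.
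> 3. For each run, choose $t$ uniformly from $\{1,\dots,T\}$. Sample a set from $\mathbf p_t(z)$ for every multiple $z$ of $\eta$ in $(0,1]$.
> 4. Return the best set sampled in Step 3.

**Theorem 3 (Proof in Appendix B).** *Algorithm 2 uses neither $\gamma$ nor $\beta$, and makes $O(nr^2\log^2n/\epsilon^2)$ queries in expectation. If $f$ is $(\gamma,\beta)$-weakly submodular, its output satisfies*

$$\mathbb E f(S)\ge(\rho_{\gamma,\beta}-\epsilon)\,\mathrm{OPT}.$$

**Remark 3.** The corresponding query bound in [1] is $O(n^2r^3/\epsilon^2)$, for an additive error $\epsilon$.

### B. The Online Algorithm

In round $t$, the player commits to a feasible set $S_t$ and then receives oracle access to $f_t$. The sequence of functions is fixed in advance, and $\gamma,\beta$ are known.

**Theorem 4 (Proof in Appendix B).** *Suppose each $f_t$ is $(\gamma,\beta)$-weakly submodular and at most $1$ on feasible sets, and $T\ge r\ln n$. Run Algorithm 1 with $c=1$ and $\eta=\sqrt{r\ln n/T}$, and sample $S_t$ from $\mathbf p_t(\tau_{\gamma,\beta})$. Then*

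$$\rho_{\gamma,\beta}\max_{S\text{ feasible}}\sum_tf_t(S)-\mathbb E\sum_tf_t(S_t)\le2\sqrt{rT\ln n}.$$

## VI. Hardness of Subset Selection over Partition Constraints

From now on, $\gamma\in(0,1)$ and $a=1-\gamma$.

### A. Templates

Consider $r$ parts, each with one *special* element and infinitely many *ordinary* elements. Let $O$ be the set of special elements. In a finite set $S$, a part has *type* $(j,h)$ if $S$ contains $j$ of its ordinary elements and $h\in\{0,1\}$ special elements.

Let $\bar S$ be obtained from $S$ by replacing each special element with a new ordinary element of the same part. If $g$ depends only on the types, its *blind version* is $\bar g(S)=g(\bar S)$. The blind version depends only on how many elements $S$ has in each part.

**Definition 2 (Template).** Let $1<\beta<\infty$. A $(\gamma,\beta)$-template consists of one function $g$ of the types for each $r$, with $g(\emptyset)=0$ and $g(O)=1$. For a constant $C$ independent of $r$, and all finite $A\subseteq B$ with $\ell=|B\setminus A|/r$, we require:

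- **(T1)** $0\le g(v|A)\le C/r$ for all $v$.
- **(T2)** $\gamma(g(B)-g(A))\le\sum_{v\in B\setminus A}g(v|A)+C\ell/r$.
- **(T3)** $\sum_{v\in B\setminus A}g(v|B-v)\le\beta(g(B)-g(A))+C\ell/r$.
- **(T4)** If $A\cap O=\emptyset$, then $\gamma(g(B)-g(A))\le\sum_{v\in B\setminus A}\bar g(v|A)+C\ell/r$.

The template has *blind value at most $\rho$* if, for all $r$, we have $\bar g(S)\le\rho$ whenever $S$ has at most one element per part.

**Theorem 5 (Proof in Appendix C).** *Suppose a $(\gamma,\beta)$-template has blind value at most $\rho$. For every fixed $\epsilon>0$, attaining the ratio $\rho+\epsilon$ for $(\gamma,\beta)$-weakly submodular objectives requires $2^{\Omega(n)}$ queries. This holds for randomized algorithms, even with unit budgets and parts of constant size.*

### B. The Three-Clock Construction

We describe a set by the following statistics:

- $M$ is its number of ordinary elements, divided by $r$.
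- $u$ is the fraction of parts whose special element is absent.
- $x_0$ and $x_1$ are the fractions of parts of types $(0,0)$ and $(1,0)$.
- $L=M-ax_1$.

Let $\pi(t)=te^{-t}$ for $0\le t\le1$, and $\pi(t)=1/e$ for $t\ge1$. Define $\theta=\theta(u,L)\ge0$ by

$$\theta-au\,\pi(\theta)=L.\tag{6}$$

The left side vanishes at $\theta=0$ and has derivative at least $\gamma$, so there is a unique solution. Finally, define

$$\mu_b(u)=\frac{(1+b)u}{1-b+2bu}\quad(0\le b<1),\qquad\psi(u)=\min\{u^\gamma,\mu_a(u)\},$$

$$G_1=\psi(u)e^{-\gamma M},\qquad G_2=\psi(x_0),\qquad G_3=\psi(u)e^{-\gamma\theta}.\tag{7}$$

Our main template is a slightly smoothed version of $1-\max\{G_1,G_2,G_3\}$.

**Remark 4.** If the parts contain ordinary elements in the proportions of $\mathrm{Poi}(z)$, with $z\le1$, then the three "clocks" $M$, $-\ln x_0$ and $\theta$ all read $z$. If every part contains exactly one ordinary element, the third clock reads $\tau_\gamma$. Thus $G_3$ makes the rounding in Theorem 1 tight. The functions $G_1$ and $G_2$ confine $G_3$ to a region where we can verify (T2) and (T4).

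**Theorem 6 (Proof in Appendix D).** *For every fixed $\epsilon>0$, attaining the ratio $\rho+\epsilon$ for $(\gamma,\beta)$-weakly submodular objectives requires $2^{\Omega(n)}$ queries in each of the following cases:*

1. *$\beta\ge2/\gamma$ and $\rho=1-e^{-\gamma\tau_\gamma}$.*
2. *$2\le\beta<\infty$ and $\rho=\gamma/\beta+\gamma^2\beta$.*
3. *$\beta>1$ and $\rho=1-e^{-\gamma}$.*

For $\beta\ge1/\gamma$, the ratio in part 3 was already known to be a barrier for polynomial-time algorithms [6].

### C. The Optimal Ratio

**Theorem 7 (Main Theorem; proof in Appendix E).** *Let $\gamma\in(0,1)$.*

1. *For every $\beta\in[2/\gamma,\infty]$,*
$$\rho^*(\gamma,\beta)=1-e^{-\gamma\tau_\gamma}.$$
2. *For every $\beta\in(1,\infty]$,*
$$\tfrac12\max\{\gamma/\beta,\gamma^{3/2}\}\le\rho^*(\gamma,\beta)\le2\max\{\gamma/\beta,\gamma^{3/2}\}.$$
3. *As $\beta\downarrow1$, we have $\rho^*(\gamma,\beta)\to1-e^{-\gamma}$. If $\beta\ge2$ and $\gamma\beta^2\to0$, then $\rho^*(\gamma,\beta)=(1+o(1))\gamma/\beta$.*

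**Remark 5.** Equation (5) gives $\tau_\gamma<1$, so the threshold in part 1 is strictly below the cardinality threshold $1-e^{-\gamma}$. In the last regime of part 3, the guarantee of Residual Random Greedy exceeds ours. There our contribution is to prove that it is asymptotically optimal.

## VII. Conclusion

We have determined the optimal ratio for $\gamma$-weakly submodular maximization under partition constraints for every $\gamma$, and shown that an upper ratio $\beta\ge2/\gamma$ does not change it. Two questions remain open. The first is the exact ratio for $1<\beta<2/\gamma$. The second is whether $1-e^{-\gamma\tau_\gamma}$ is attainable for general matroids, where our hardness results apply but our rounding argument does not.

## Appendix A. Properties of the Poisson Relaxation

### Proof of Theorem 1

Fix a set $A$ and a part $k$. Draw $v_1,v_2,\dots$ independently from $\mathbf p_k$, and put $m_j=\mathbb E f(\{v_1,\dots,v_j\}|A)$. By (2) and monotonicity, $\gamma m_j\le jm_1$.

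Suppose $\beta<\infty$. Omitting one of the first $j$ draws changes the union with $A$ only if that element lies outside $A$ and was drawn exactly once. Hence (3) and exchangeability give $j(m_j-m_{j-1})\le\beta m_j$. For $j\ge2$, this implies

$$\Big(1-\frac{\beta-1}{j-1}\Big)_+\frac{m_j}{j}\le\frac{m_{j-1}}{j-1}.$$

Iterating and combining with the first bound gives $m_j\le(j/\gamma_j)m_1$. Therefore

$$\mathbb E\,m_{\mathrm{Poi}(z)}\le\Lambda(z)m_1\le m_1.$$

Take $A$ to be the set drawn by all slots but one. The last inequality says that replacing this slot's Poisson sample by a single draw does not decrease the expected value. Doing this for each slot in turn changes $P(z,\mathbf p)$ into $F(\mathbf p)$. ∎

### Proof of Theorem 2

**Parts 1 and 3.** Since $\gamma_1=1>\gamma$, we have $\Lambda(\gamma)<1$. Thus $\rho_{\gamma,\beta}>1-e^{-\gamma^2}$. Part 1 follows because $\phi\ge\gamma^2$ and $(1-e^{-x})/x$ is decreasing. Part 3 follows from $1-e^{-\gamma^2}\ge\gamma^2/(1+\gamma^2)$.

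**Part 2.** Let $\nu=1/\zeta-1>0$. We claim that $1/\gamma_{i+1}\le1+i\nu$ for all $i\ge0$. This is immediate if $\zeta=\gamma$. Otherwise $b=\beta-1\in(0,1)$ and $\nu=b/(1-b)$. For $i\ge1$,

$$\big(1+(i-1)\nu\big)\frac{i}{i-b}\le1+i\nu,$$

because this inequality is equivalent to $(i-1)b\le i-1$. The claim follows by induction on the product in (4). Consequently,

$$\Lambda(z)\le z+\nu z^2<\frac{e^{2\nu z}-1}{2\nu}\qquad(z>0).\tag{8}$$

Hence $\tau_{\gamma,\beta}>z_0:=\ln(1+2\nu)/(2\nu)$. Direct substitution gives $1-e^{-\gamma z_0}=R_{\gamma,\beta}$.

**Part 4.** Take $z=\sqrt{3\gamma}/2$. Since $\nu\le1/\gamma-1$, inequality (8) gives $\Lambda(z)\le z+\frac34-z^2\le1$. Therefore

$$\rho_{\gamma,\beta}\ge(1-1/e)\gamma z\ge\gamma^{3/2}/2.$$

As $\beta\downarrow1$, each $\gamma_j$ tends to $1$. Dominated convergence gives $\Lambda(z)\to z$, so $\tau_{\gamma,\beta}\to1$. ∎

## Appendix B. Continuous Greedy for the Poisson Relaxation

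### Proof of Lemma 1

Condition on the rounds before $t$, which determine $\mathbf q_t$. A clock rings $\mathrm{Poi}(z)$ times in $[0,z]$. Given their number, the unordered ring times are independent and uniform. Hence the draws of a slot of part $k$ are independent with law $\mathbf p_{t,k}(z)$, and

$$Y(z):=\sum_t\mathbb E f_t(R_t(z))=\sum_t\mathbb E P_t(z,\mathbf p_t(z)).$$

Under the same conditioning, $R_t$ is a finite-state Markov chain. It adds elements of part $k$ at the rates $B_k\mathbf q_{t,k}(z)$. Thus $Y$ is absolutely continuous, $Y(0)=0$, and for almost every $z$,

$$Y'(z)\ge\mathbb E\sum_t\sum_kB_k\langle\mathbf q_{t,k}(z),h_t(z,\cdot)\rangle.\tag{9}$$

Fix $z$ and $k$. In round $t$, the total weight of part $k$ is multiplied by $1+\frac\eta c\langle\mathbf q_{t,k}(z),h_t(z,\cdot)\rangle$. The final total is at least the final weight of any $v\in\mathcal V_k$. Take logarithms, and use $\eta(1-\eta)x\le\ln(1+\eta x)\le\eta x$ for $x\in[0,1]$. This gives, for every realization,

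$$\sum_t\langle\mathbf q_{t,k}(z),h_t(z,\cdot)\rangle+\frac{c\ln n}{\eta}\ge(1-\eta)\sum_th_t(z,v).\tag{10}$$

By (2), monotonicity and $c\ge\gamma f_t(S)$,

$$\sum_{v\in S}h_t(z,v)\ge\min\Big\{c,\sum_{v\in S}f_t(v|R_t(z))\Big\}\ge\gamma\big(f_t(S)-f_t(R_t(z))\big).$$

Sum (10) over $v\in S$. Its left side is nonnegative and $|S\cap\mathcal V_k|\le B_k$, so (9) yields

$$Y'(z)\ge(1-\eta)\gamma\Big(\sum_tf_t(S)-Y(z)\Big)-\frac{cr\ln n}{\eta}.$$

Integrating gives

$$Y(z)\ge\big(1-e^{-(1-\eta)\gamma z}\big)\sum_tf_t(S)-\frac{cr\ln n}{\eta}.$$

Finally, $e^{-(1-\eta)\gamma z}\le e^{-\gamma z}+\eta$. ∎

### Proof of Theorem 3

Singletons are feasible, so $c_0\le\mathrm{OPT}$. By (2), $\gamma\,\mathrm{OPT}\le rc_0$. If $c_0=0$, then $\mathrm{OPT}=0$. Otherwise one of the caps satisfies $\gamma\,\mathrm{OPT}\le c\le2\,\mathrm{OPT}$.

If $\tau_{\gamma,\beta}<\eta$, the guarantee is trivial. Otherwise, let $z$ be the largest grid point with $z\le\tau_{\gamma,\beta}$. By Theorem 1 and Lemma 1, the candidate for this $c$ and $z$ has expected value at least

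$$(1-e^{-\gamma z}-\eta)\mathrm{OPT}-\frac{cr\ln n}{\eta T}\ge(\rho_{\gamma,\beta}-4\eta)\mathrm{OPT}.$$

By Remark 2, the expected number of queries is $O(nrT\log(2r))$. ∎

### Proof of Theorem 4

The priors $\mathbf p_t$ depend only on earlier rounds. Apply Lemma 1 and Theorem 1 with $z=\tau_{\gamma,\beta}$. The regret is at most $\eta T+r\ln n/\eta=2\sqrt{rT\ln n}$. ∎

## Appendix C. From Templates to Oracle Lower Bounds

### Proof of Theorem 5

The function $\bar g$ also satisfies (T1)–(T3), since the replacements can be chosen consistently for $A\subseteq B$. Set

$$\lambda=\frac\epsilon2,\qquad\delta=\lambda\min\Big\{\frac{1-\gamma}4,\frac{\beta-1}{\beta+2}\Big\},\qquad y_0=e^{-C/\delta},$$

and take $r\ge\max\{C/\delta,1/y_0\}$. The error terms in (T2)–(T4) are then at most $\delta\ell$.

**Step 1: Interpolation.** Define

$$y_S=\frac{|S\cap O|}r,\qquad\chi_S=\min\Big\{1,\frac\delta C\ln\frac1{y_S}\Big\},\qquad f_0(S)=\chi_S\bar g(S)+(1-\chi_S)g(S),$$

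with $\chi_S=1$ if $y_S=0$. Then $f_0(S)=\bar g(S)$ whenever $y_S\le y_0$, and $f_0(O)=1$.

Fix $A\subseteq B$. Write $\Delta$ for the increment from $A$ to $B$, and let all sums range over $v\in B\setminus A$. We have

$$|g(A)-\bar g(A)|\le Cy_A,\qquad0\le(\chi_A-\chi_B)Cy_A\le\delta\ell.\tag{11}$$

The first bound holds because both values lie between $g(A\setminus O)$ and $g(A\setminus O)+Cy_A$. The second follows from $y_A\ln(y_B/y_A)\le y_B-y_A$, and is trivial if $y_A=0$.

There are two useful expressions for the increment:

$$\Delta f_0=\chi_B\Delta\bar g+(1-\chi_B)\Delta g+(\chi_A-\chi_B)\big(g(A)-\bar g(A)\big),\tag{12}$$

$$\Delta f_0=\chi_B\Delta\bar g+(1-\chi_A)\Delta g+(\chi_A-\chi_B)\big(g(B)-\bar g(A)\big).\tag{13}$$

By (11), the last term of (12) has absolute value at most $\delta\ell$. In particular, $f_0(v|A)\ge-\delta/r$.

**Step 2: The upper inequality.** Apply (12) to each pair $(B-v,B)$, then apply (T3), and then apply (12) to $(A,B)$. This gives

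$$\sum f_0(v|B-v)\le\beta\big(\chi_B\Delta\bar g+(1-\chi_B)\Delta g\big)+2\delta\ell\le\beta\Delta f_0+(\beta+2)\delta\ell.\tag{14}$$

**Step 3: The lower inequality.** We have $|\chi_{A+v}-\chi_A|\le\delta/(Cy_0r)\le\delta/C$. So (12) and (T1) imply

$$f_0(v|A)\ge\chi_A\bar g(v|A)+(1-\chi_A)g(v|A)-2\delta/r.\tag{15}$$

Choose the replacement elements of $\bar A$ outside $B$, and set $B'=\bar A\cup(B\setminus A)$. By (T1), $g(B)\le g(B')+Cy_A$. Also $\bar g(v|\bar A)=\bar g(v|A)$ for $v\in B\setminus A$. Thus (T4), applied to $(\bar A,B')$, gives

$$\gamma\big(g(B)-\bar g(A)\big)\le\sum\bar g(v|A)+\delta\ell+Cy_A.$$

Use this for the last term of (13), and use (T2) for the other two terms. The three coefficients are nonnegative and sum to one. Together with (11) and (15), this gives

$$\gamma\Delta f_0\le\chi_A\sum\bar g(v|A)+(1-\chi_A)\sum g(v|A)+2\delta\ell\le\sum f_0(v|A)+4\delta\ell.\tag{16}$$

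**Step 4: Correction and truncation.** Let $f_1(S)=f_0(S)+\lambda|S|/r$. This function is monotone. The added term provides slack $(\beta-1)\lambda\ell$ in (14) and $(1-\gamma)\lambda\ell$ in (16). Hence $f_1$ is exactly $(\gamma,\beta)$-weakly submodular.

We claim that $f=\min\{1,f_1\}$ is too. The only nontrivial case is $f_1(A)<1<f_1(B)$. For (2),

$$\sum f(v|A)\ge\min\{1-f_1(A),\gamma\Delta f_1\}\ge\gamma\Delta f.$$

For (3), let $s=f_1(B)-1$. Truncation replaces each marginal $x=f_1(v|B-v)\in[0,\Delta f_1]$ by

$$(x-s)_+\le x\,\frac{\Delta f_1-s}{\Delta f_1}=x\,\frac{\Delta f}{\Delta f_1}.$$

Summing proves (3).

**Step 5: Hiding $O$.** Restrict each part to $m=\lceil2/(\lambda y_0)\rceil$ elements, one of which is special. Choose the special positions independently and uniformly, and give each part budget one. Then $n=mr$ and $\mathrm{OPT}=f(O)=1$.

The function $f^\circ(S)=\min\{1,\bar g(S)+\lambda|S|/r\}$ does not depend on the special positions. It is at most $\rho+\lambda$ on feasible sets.

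Fix $S$. If $|S|\ge r/\lambda$, then $f(S)=f^\circ(S)=1$. Otherwise $y_S$ is an average of $r$ independent indicators and has mean $|S|/(mr)\le y_0/2$. By Hoeffding's inequality,

$$\Pr[f(S)\ne f^\circ(S)]\le\Pr[y_S>y_0]\le e^{-ry_0^2/2}.$$

Fix the random bits of an algorithm making at most $Q$ queries, and run it on $f^\circ$. Except with probability $(Q+1)e^{-ry_0^2/2}$, the functions $f$ and $f^\circ$ agree on its queries and its output. In that event its run on $f$ is identical. For $Q\le e^{ry_0^2/4}$ and large $r$, its expected value is therefore less than $\rho+\epsilon$. Averaging over the random bits, the same holds for the randomized algorithm on some fixed choice of $O$. ∎

## Appendix D. The Hard Templates

### 1) Two Analytic Lemmas

We write $\psi'$ for the left derivative of $\psi$, and for the right derivative at $0$.

**Lemma 2.** *The function $\psi$ is concave, strictly increasing and Lipschitz on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. Moreover:*

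- *(a) $\psi(u)=u^\gamma$ for $u\ge1/e$, and $u\psi'(u)\ge\gamma\psi(u)$ for all $u$.*
- *(b) $\psi(uw)/\psi(u)\ge\min\{w^\gamma,\mu_{au}(w)\}$ for $u\in(0,1]$ and $w\in[0,1]$.*
- *(c) $\psi(u+s)e^{-\gamma as/2}\ge\psi(u)+\frac\gamma2s\psi'(u)$ for $0\le u\le u+s\le1$.*

*Proof.* Both $u^\gamma$ and $\mu_a$ are concave and strictly increasing, and $\mu_a(u)\le(1+a)u/\gamma$. This gives the first assertion.

(a) The function

$$\omega(x)=\ln\frac{\mu_a(e^x)}{e^{\gamma x}}=\ln(1+a)+ax-\ln(\gamma+2ae^x)$$

is concave and has $\omega(0)=0$. The inequality $\omega(-1)\ge0$ is equivalent to $(2-\gamma)e^\gamma\ge\gamma e+2-2\gamma$. This holds because the left side is concave in $\gamma$, with equality at $0$ and $1$. Thus $\omega\ge0$ on $[-1,0]$, which is the first claim.

The concave function $\min\{\omega,0\}$ attains its maximum at $0$, so it is nondecreasing on $(-\infty,0]$. Hence $\psi(u)/u^\gamma$ is nondecreasing, which gives the second claim.

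(b) Put $b=au$. The ratio is at least the minimum of $w^\gamma$ and

$$\frac{\mu_a(uw)}{\mu_a(u)}=w\,\frac{\gamma+2b}{\gamma+2bw}\ge w\,\frac{(1-b)+2b}{(1-b)+2bw}=\mu_b(w),$$

where we used $\gamma\le1-b$.

(c) Assume $u<1$. Put $\nu=(1-\psi(u))/(1-u)$ and $D=\gamma+2au$. Concavity and $\psi'(1)=\gamma$ give $\gamma\le\nu\le1$ and $\psi(u+s)\ge\psi(u)+\nu s$. Since $1-\mu_a(u)=\gamma(1-u)/D$, we also have $\nu\ge\gamma/D$.

On the branch $\psi=\mu_a$, we have $\gamma\psi'(u)=(1+a)\gamma^2/D^2$. On the other branch, $\gamma\psi'(u)\le\gamma^2\mu_a(u)/u=(1+a)\gamma^2/D$. In both cases,

$$\gamma\psi'(u)\le(1+a)\nu^2\le2\nu-\gamma a.$$

The last inequality holds at $\nu=\gamma$ and $\nu=1$, and hence in between by convexity. Therefore

$$\psi(u+s)e^{-\gamma as/2}\ge\psi(u)+(\nu-\gamma a/2)s\ge\psi(u)+\tfrac\gamma2s\psi'(u).\qquad∎$$

The next lemma is the central inequality of the construction.

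**Lemma 3.** *Let $t,w\in[0,1]$ and $b\in[0,1)$. Put $p_0=e^{-t}$, $p_1=te^{-t}$, $q=p_0-p_1$, $d=1-w$, and*

$$d^*=(p_1-w)_+,\qquad N=p_1d-d^*,\qquad H=1-\frac{d+b(d^*-\min\{d,p_0\})}{1-bq}.$$

*Then $0\le N\le d$ and*

$$0\le H\le\min\big\{\mu_b(w),\ (we^{bN})^{1-b}\big\}.$$

*Proof.* We have $N=\min\{w,p_1\}-p_1w\ge0$, and clearly $N\le d$. With $\kappa=1-bq$,

$$\kappa H=w+b\big(\min\{w,p_1\}-(p_0-d)_+\big).$$

Since $(p_0-d)_+\le p_0w$, we get $0\le\kappa H\le(1+b)w$. Also $\kappa(1-H)\ge(1-b)d$. Hence

$$H\le\frac{(1+b)w}{(1+b)w+(1-b)d}=\mu_b(w)\le1.$$

It remains to prove the second upper bound. If $w=0$, then $H=0$. If $t=0$, then $H=w$ and $N=0$. So assume $w,t>0$, and set

$$s=\frac{\min\{w,p_1\}-(p_0-d)_+}{w}\ge-q>-1.$$

Then $H=w(1+bs)/(1-bq)$. We must show that

$$\Phi(b)=-b\ln w+b(1-b)N+\ln(1-bq)-\ln(1+bs)$$

is nonnegative. This function is smooth on $[0,1]$, and $\Phi(0)=0$. Letting $b\to1$ in $H\le1$ gives $\Phi(1)\ge0$. Because $s\ge-q$,

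$$\Phi'''(b)=-2\Big[\Big(\frac q{1-bq}\Big)^3+\Big(\frac s{1+bs}\Big)^3\Big]\le0.$$

Thus $\Phi(b)/b=\int_0^1\Phi'(xb)\,dx$ is concave. It therefore suffices to prove

$$J(w):=\Phi'(0)=-\ln w+N-q-s\ge0.$$

We reduce this to the single point $w=1-p_0$, noting that $p_1\le1-p_0$.

- For $0<w<p_1$, we have $J'(w)=-1/w+1-p_1<0$.
- For $p_1<w<1-p_0$, we have $J'(w)=-1/w+p_1/w^2-p_1<0$.
- On $[1-p_0,1]$, the function $wJ(w)=-w\ln w+p_1w(1-w)-(1-q)(1-w)$ is concave and vanishes at $1$.

Since $J$ is continuous, it is enough to check $J(1-p_0)\ge0$. Expanding the logarithm gives

$$J(1-p_0)=\sum_{i\ge2}\frac{p_0^i}{i}-p_0^2\,\frac{t}{e^t-1}.$$

Let $x=e^{-t/2}$. Since $t\le2\sinh(t/2)$, we have $t/(e^t-1)\le x$. Therefore

$$\frac{J(1-p_0)}{p_0^2}\ge\frac12+\frac{x^2}3+\frac{x^4}4-x=\frac13\Big(x-\frac34\Big)^2+\frac14\Big(x^2-\frac12\Big)^2+\frac14(x-1)^2\ge0.\qquad∎$$

### 2) The Three Pieces

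**Lemma 4.** *Let $g_i=1-G_i$, with $G_i$ as in (7), and let $\beta=2/\gamma$. The functions $g_1,g_2$ satisfy (T1)–(T4). The function $g_3$ satisfies (T1) and (T3). It satisfies (T2) and (T4) at every $A$ with*

$$G_3(A)\ge\max\{G_1(A),G_2(A)\}.\tag{17}$$

*Proof.* All implicit constants depend only on $\gamma$.

**Step 1: Regularity.** Let $\sigma=(u,x_0,M,L)\in[0,1]^2\times[0,\infty)^2$. Adding one element changes $\sigma$ by $O(1/r)$. It cannot increase $u$ or $x_0$, and it cannot decrease $M$ or $L$. The changes in $rL$ are as follows.

| Type of the part | $(0,0)$ | $(1,0)$ | any other |
|---|---|---|---|
| Add an ordinary element | $\gamma$ | $1+a$ | $1$ |
| Add the special element | $0$ | $a$ | $0$ |

The function $\pi$ is concave and has a Lipschitz derivative. At a given point $\sigma$, put

$$t=\min\{\theta,1\},\quad p_0=e^{-t},\quad p_1=te^{-t}=\pi(\theta),\quad q=p_0-p_1=\pi'(\theta),\quad\kappa=1-auq.$$

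Then $\gamma\le\kappa\le1$. Since $p_0+p_1\le1$, we also have $\kappa\ge1-q\ge2p_1$. Differentiating (6) gives

$$\partial_L\theta=\frac1\kappa,\qquad0\le\partial_u\theta=\frac{ap_1}\kappa\le\frac a2.\tag{18}$$

Moreover, $\theta(u,\cdot)$ is concave, being the inverse of an increasing convex function.

Lemma 2(a) gives $\psi'\ge\gamma\psi$, so

$$\partial_uG_3=e^{-\gamma\theta}\big(\psi'(u)-\gamma\psi(u)\,\partial_u\theta\big)\ge0.$$

Thus every $G_i$ is Lipschitz, nondecreasing in $u,x_0$ and nonincreasing in $M,L$. This proves (T1).

**Step 2: Linearization.** The factors $e^{-\gamma M}$ and $e^{-\gamma\theta}$ are positive and have bounded Lipschitz gradients. Since $\psi$ is concave and Lipschitz,

$$G_i(\sigma')\le G_i(\sigma)+\langle\nabla G_i(\sigma),\sigma'-\sigma\rangle+O(\|\sigma'-\sigma\|^2),\tag{19}$$

where the gradient is computed using $\psi'$. For $A\subseteq B$, define

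$$\Sigma^+=\sum_{v\in B\setminus A}\langle\nabla G_i(A),\sigma(A)-\sigma(A+v)\rangle,\qquad\Sigma^-=\sum_{v\in B\setminus A}\langle\nabla G_i(B),\sigma(B-v)-\sigma(B)\rangle.$$

If $A\cap O=\emptyset$, define $\bar\Sigma^+$ like $\Sigma^+$, but treat every $v$ as ordinary. By (19),

$$\sum g_i(v|A)\ge\Sigma^+-O(\ell/r),\qquad\sum g_i(v|B-v)\le\Sigma^-+O(\ell/r),$$

and likewise $\sum\bar g_i(v|A)\ge\bar\Sigma^+-O(\ell/r)$. It therefore suffices to prove

$$\Sigma^+,\ \bar\Sigma^+\ge\gamma\big(G_i(A)-G_i(B)\big),\tag{20}$$

$$\tfrac\gamma2\Sigma^-\le G_i(A)-G_i(B).\tag{21}$$

Inequality (20) is trivial when $G_i(A)=0$, so we exclude that case when proving it.

**Step 3: The first piece.** Let $u=u(A)$, $u(B)=u(1-d)$ and $\Delta M=M(B)-M(A)$. By Lemma 2(a), both sums in (20) are at least $\gamma G_1(A)(d+\Delta M)$. Concavity of $\psi$ gives

$$\frac{G_1(B)}{G_1(A)}\ge(1-d)e^{-\gamma\Delta M}\ge1-d-\Delta M.$$

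This proves (20).

For (21), let $u,M$ be the statistics of $B$, and let $s=u(A)-u$. Then $\Sigma^-=e^{-\gamma M}(s\psi'(u)+\gamma\psi(u)\Delta M)$. Lemma 2(c) gives

$$G_1(A)\ge e^{-\gamma M}\big(\psi(u)+\tfrac\gamma2s\psi'(u)\big)(1+\gamma\Delta M),$$

which implies (21).

**Step 4: The second piece.** This piece treats special and ordinary elements alike. Let $x=x_0(A)$ and $s=x-x_0(B)$. By Lemma 2(a) and concavity, both sums in (20) are at least

$$s\psi'(x)\ge\gamma s\psi(x)/x\ge\gamma\big(\psi(x)-\psi(x-s)\big).$$

Removing an element changes $x_0$ only if it is alone in its part. Hence $\Sigma^-\le s\psi'(x-s)$, and Lemma 2(c) gives (21).

**Step 5: Inequality (20) for the third piece.** Evaluate the quantities of Step 1 at $A$, and put $b=au$. By (17), $\theta\le M$. Equation (6) says that $M-\theta=a(x_1-up_1)$, so

$$x_1\ge up_1.\tag{22}$$

If $A\cap O=\emptyset$, then $u=1$, and (17) also gives $\psi(x_0)\le e^{-\gamma\theta}\le p_0^\gamma=\psi(p_0)$. In that case,

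$$x_0\le p_0.\tag{23}$$

Suppose $B\setminus A$ contains $rud$ special elements. Let $rud_0$ and $rud_1$ of them lie in parts whose types in $A$ are $(0,0)$ and $(1,0)$, respectively. Put $w=1-d$, so that $u(B)=uw$. Let $d^*,N,H$ be as in Lemma 3.

Only $ruw$ parts lack their special element in $B$. Thus $x_1-ud_1\le uw$, and (22) gives $d_1\ge d^*$. Define

$$D=\sum_{v\in B\setminus(A\cup O)}\big(L(A+v)-L(A)\big),\qquad X=D+b(d_1-d^*)\ge0.$$

*The marginal sums.* By (18) and Lemma 2(a),

$$\frac{\Sigma^+}{\gamma G_3(A)}=\frac{u\psi'(u)}{\gamma\psi(u)}\,d+\frac{D+bd_1-bp_1d}{\kappa}\ge\frac{D+d+b(d_1-p_0d)}\kappa.$$

If $A\cap O=\emptyset$, then $b=a$, and the table in Step 1 gives

$$\frac{\bar\Sigma^+}{\gamma G_3(A)}=\frac{D+d+b(d_1-d_0)}\kappa.$$

We have $p_0d\le\min\{d,p_0\}$. In the second case, (23) gives $d_0\le\min\{d,p_0\}$. Consequently,

$$\Sigma^+,\ \bar\Sigma^+\ge\gamma G_3(A)\,(1-H+X/\kappa).\tag{24}$$

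*The joint increment.* We claim that

$$L(B)-L(A)\le D/\gamma+bd_1.$$

Consider a part that receives $j$ ordinary and $h$ special elements. If its type in $A$ is $(1,0)$, it increases $rL$ by at most $(1+a)j+ah$ and contributes $(1+a)j$ to $rD$. Otherwise it increases $rL$ by at most $j$ and contributes at least $\gamma j$ to $rD$. Summing over parts proves the claim.

Let $\Delta\theta=\theta(B)-\theta(A)$. Concavity gives $\pi(\theta(B))\le p_1+q\Delta\theta$. Subtracting the two instances of (6) therefore gives

$$(1-bwq)\Delta\theta\le L(B)-L(A)-bp_1d\le X/\gamma-bN.$$

Since $\kappa\le1-bwq\le1$ and $X,N\ge0$, it follows that

$$\gamma\Delta\theta\le X/\kappa-\gamma bN.$$

We have $we^{bN}\le we^{1-w}\le1$ and $\gamma\le1-b$. So Lemma 3 implies $H\le\min\{w^\gamma,\mu_b(w)\}e^{\gamma bN}$. By Lemma 2(b) and $0\le H\le1$,

$$\frac{G_3(B)}{G_3(A)}\ge\min\{w^\gamma,\mu_b(w)\}\,e^{\gamma bN}e^{-X/\kappa}\ge He^{-X/\kappa}\ge H-\frac X\kappa.$$

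Together with (24), this proves (20).

**Step 6: Inequality (21) for the third piece.** Now evaluate $u,\theta,\kappa$ at $B$. Put

$$s=u(A)-u,\qquad\Delta L=L(B)-L(A),\qquad D^-=\sum_{v\in B\setminus A}\big(L(B)-L(B-v)\big).$$

We claim that $D^-\le2\Delta L$. A part receiving one element contributes equally to $D^-$ and $\Delta L$. Suppose a part receives at least two elements, of which $j\ge1$ are ordinary. Its final type is not $(1,0)$, so it contributes at least $j$ to $r\Delta L$. Its contribution to $rD^-$ is $(1+a)j$ if its final type is $(2,0)$ or $(1,1)$, and $j$ otherwise. This proves the claim.

By (18),

$$\Sigma^-\le e^{-\gamma\theta}\big(s\psi'(u)+2\gamma\psi(u)\Delta L/\kappa\big).$$

By (18) and concavity in $L$, we also have $\theta(A)\le\theta-\Delta L/\kappa+as/2$. Lemma 2(c) now gives

$$G_3(A)\ge e^{-\gamma\theta}\big(\psi(u)+\tfrac\gamma2s\psi'(u)\big)\big(1+\gamma\Delta L/\kappa\big).$$

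Subtracting $G_3(B)=e^{-\gamma\theta}\psi(u)$ proves (21). ∎

### 3) Proof of Theorem 6

By Theorem 5, it suffices to construct templates. Hardness for one value of $\beta$ implies hardness for every larger value, including $\infty$.

**Part 1.** Take $\beta=2/\gamma$. Let $\xi_1,\xi_2$ be independent and uniform on $[0,\epsilon/2]$, and let $\xi_3=0$. Define

$$g(S)=\mathbb E\Big[\min_{i\in\{1,2,3\}}\big(g_i(S)-\xi_i\big)+\max\{\xi_1,\xi_2\}\Big].$$

Every $g_i$ equals $0$ at $\emptyset$ and $1$ at $O$. Thus $g(\emptyset)=0$ and $g(O)=1$. Property (T1) is inherited from the pieces.

Let $I(S)$ be the minimizing index, which is almost surely unique. Adding or removing one element can change this index only if two of the three quantities are within $O(1/r)$ of each other. This has probability $O(1/(\epsilon r))$. Since all marginals are $O(1/r)$,

$$g(v|A)=\mathbb E\,g_{I(A)}(v|A)+O\Big(\frac1{\epsilon r^2}\Big),\qquad g(v|B-v)=\mathbb E\,g_{I(B)}(v|B-v)+O\Big(\frac1{\epsilon r^2}\Big).$$

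When $A\cap O=\emptyset$, the first estimate also holds for the blind versions, since their marginals are those of ordinary elements. By the definition of a minimum,

$$\mathbb E\big[g_{I(B)}(B)-g_{I(B)}(A)\big]\le g(B)-g(A)\le\mathbb E\big[g_{I(A)}(B)-g_{I(A)}(A)\big].$$

If $I(A)=3$, then (17) holds because $\xi_1,\xi_2\ge0$. Taking expectations in Lemma 4 therefore proves (T2)–(T4).

Suppose $S$ has at most one element per part. Then $\bar S$ has $u=1$ and $L=\gamma|S|/r\le\gamma$. Comparing (5) with (6) gives $\theta(\bar S)\le\tau_\gamma$. Hence

$$\bar g(S)\le g_3(\bar S)+\epsilon/2\le1-e^{-\gamma\tau_\gamma}+\epsilon/2.$$

Apply Theorem 5 with $\epsilon/2$.

**Part 2.** Let $y=1-u$. Let $x$ and $x'$ be the fractions of parts containing exactly zero and exactly one ordinary element, regardless of the special elements. Define

$$\tilde g=\varphi(y)+\frac{\gamma a}\beta(1-x^\beta)+\gamma\beta(M-ax'),\qquad\varphi(y)=ay^\beta+\gamma\beta y.$$

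Each summand is monotone and $(\gamma,\beta)$-weakly submodular:

- The first satisfies (2) because $\gamma\beta\le\varphi'\le\beta$. It satisfies (3) because $\varphi$ is convex and $(y_2-y_1)\varphi'(y_2)\le\beta(\varphi(y_2)-\varphi(y_1))$ for $y_1\le y_2$.
- The second is an increasing concave function of the coverage function $1-x$, so it is submodular.
- The third is additive over parts, with successive marginals proportional to $\gamma,\ 2-\gamma,\ 1,\ 1,\dots$. Such a sequence satisfies (2), and satisfies (3) with upper ratio $2$.

Thus (T1)–(T3) hold for $\tilde g$.

For (T4), let $A\cap O=\emptyset$. The last two summands depend only on ordinary elements, whose marginals pay for their increase by (2). Suppose $B$ has $rd_0$ special elements in parts that are empty in $A$, and $rd_+$ in other parts. Since $d_0\le x(A)$, the blind marginals of these elements sum, up to an error $O(\ell/r)$, to at least

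$$\gamma\big(ad_0^\beta+\gamma\beta d_0+\beta d_+\big)=\gamma\big(\varphi(d_0)+\beta d_+\big)\ge\gamma\varphi(d_0+d_+).$$

This proves (T4). Finally, $\tilde g(O)=a+\gamma\beta\ge1$. So $g=\tilde g/\tilde g(O)$ is a template with blind value at most $\gamma/\beta+\gamma^2\beta$.

**Part 3.** The function $g=1-ue^{-\gamma M}$ is monotone and submodular, with marginals at most $e^{-\gamma M}/r$. Hence (T1)–(T3) hold for every $\beta>1$. If $A\cap O=\emptyset$, then

$$g(B)-g(A)\le e^{-\gamma M(A)}\ell,\qquad\bar g(v|A)=e^{-\gamma M(A)}(1-e^{-\gamma/r})\quad(v\notin A).$$

These imply (T4). The blind value is $1-e^{-\gamma}$. ∎

## Appendix E. The Optimal Ratio

### Proof of Theorem 7

Stop Algorithm 2, returning $\emptyset$, if it exceeds $1/\epsilon$ times its expected query bound. By Markov's inequality, this loses at most $\epsilon\,\mathrm{OPT}$. Theorem 3 and [3, Theorem 4.1] therefore give

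$$\rho^*(\gamma,\beta)\ge\max\Big\{\rho_{\gamma,\beta},\ \frac\gamma{\gamma+\beta}\Big\}.\tag{25}$$

**Part 1.** For $\beta\ge2/\gamma$, we have $\tau_{\gamma,\beta}=\tau_\gamma$. The first bound in (25) then matches part 1 of Theorem 6.

**Part 2.** The lower bound follows from (25), part 4 of Theorem 2, and $\gamma/(\gamma+\beta)\ge\gamma/(2\beta)$.

For the upper bound, let $\beta'=\min\{\beta,\gamma^{-1/2}\}$, so that $\gamma/\beta'=\max\{\gamma/\beta,\gamma^{3/2}\}$. If $\beta'\ge2$, part 2 of Theorem 6 gives

$$\rho^*(\gamma,\beta)\le\rho^*(\gamma,\beta')\le\gamma/\beta'+\gamma^2\beta'\le2\gamma/\beta'.$$

If $\beta'<2$, part 3 of Theorem 6 gives $\rho^*(\gamma,\beta)\le\gamma\le2\gamma/\beta'$.

**Part 3.** The first limit follows from (25), part 4 of Theorem 2, and part 3 of Theorem 6. For the second, (25) and part 2 of Theorem 6 give

$$\frac1{1+\gamma/\beta}\le\frac{\rho^*(\gamma,\beta)}{\gamma/\beta}\le1+\gamma\beta^2.\qquad∎$$
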